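\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\1}{\mathbf 1}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cO}{\mathcal O}
\newcommand{\rt}{\mathrm{root}}
\newcommand{\Hcf}{\mathcal H^{\mathrm{cf}}_{n,s}}
\newcommand{\Haut}{\mathcal H^{\mathrm{aut}}_{n,s}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Agnostic Learning of Unambiguous Context-Free Languages\\ from Precision and Recall Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
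We study the running time of online set learning from precision and recall feedback. The target is an arbitrary set of words of length $n$, possibly an exponentially small fraction of all words. In each round the learner predicts a set, and then sees either a random word of the target or a labeled random word of its prediction. Every class of finite VC dimension is known to be learnable in this model, but the known agnostic algorithm searches the whole class.

We give an algorithm that competes with all unambiguous context-free grammars of size $s$ in time $n^{O(\log n)}\poly(s,1/\eps)$. It outputs a list of sets such that every grammar is matched by one of them, up to $\eps$, in precision and recall simultaneously. It assumes nothing about the target and never sees a parse tree. As a consequence, both the regret and the total computation over $T$ rounds can be bounded by $n^{O(\log n)}\poly(s)\,T^{1-c}$ for an absolute constant $c>0$. For unambiguous finite automata, the dependence on $n$ is polynomial.
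\end{abstract}

\section{Introduction}

This paper is about learning an unknown set $Y$ of words, such as the inputs that a program accepts. Such a set typically contains a vanishing fraction of all words, so rejecting everything already gives negligible classification error. The meaningful measures are \emph{precision}, the share of predicted words that are in $Y$, and \emph{recall}, the share of $Y$ that is predicted.

Cohen, Mansour, Moran and Shao~\cite{CMMS26} introduced an online model for this task and proved that its learnable classes are those of finite VC dimension. Their result is statistical. Their agnostic algorithm maximizes an estimated reward over all hypotheses, and a direct implementation takes time exponential in the description length of a hypothesis. This leaves open whether the feedback lets a learner compete with a rich class \emph{quickly}.

Grammars are a natural test case. Tools that infer the input language of a program start from valid inputs, run the program on inputs of their own, and are evaluated by precision and recall~\cite{BSAL17,KLS21}. They have no guarantee for general grammars. Moreover, real input languages are rarely context-free, because identifiers must be declared and checksums must match. A useful guarantee should therefore be \emph{agnostic}: for every target, the learner should do as well as the best grammar.

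\smallskip
\textbf{Our Contributions.}
We prove that \emph{unambiguous context-free languages are agnostically learnable from precision and recall feedback, in time quasi-polynomial in the word length and polynomial in all other parameters.} The class includes the languages of all LL$(k)$ and LR$(k)$ grammars. In detail:
\begin{itemize}
\item In time $n^{O(\log n)}\poly(s,1/\eps)$ we match the entire precision--recall frontier of the unambiguous grammars of size $s$, up to an additive $\eps$ (Theorem~\ref{thm:main}). The same output serves the average of precision and recall, the $F_1$ score, and every other monotone Lipschitz reward.
\item In the model of~\cite{CMMS26}, this gives regret and total computation $n^{O(\log n)}\poly(s)\,T^{1-c}$ (Theorem~\ref{thm:regret}).
\item For unambiguous finite automata, which subsume deterministic automata and decision trees, both results hold with $\poly(n)$ in place of $n^{O(\log n)}$.
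\item Obtaining these running times from recall feedback alone would give equally fast algorithms for learning parity with noise (Proposition~\ref{prop:lpn}).
\end{itemize}

The main difficulty is that different words have different, hidden parse trees. With a single known tree, one can build a few features for each subtree and discard those that correlate little with the target. With many trees, the approximations made for different trees overlap, and their sum can have exponentially large norm. We make two changes. First, each node hands its own features to its descendants as additional targets, and an energy argument bounds the number of repetitions. Second, we work in a lifted space that keeps every linear combination well conditioned. Together these keep $s$ and $\eps$ out of the quasi-polynomial factor.

\paragraph{Related Work.}
Precision and recall were studied statistically in~\cite{CMMS24,CMMS26}. De, Diakonikolas and Servedio~\cite{DDS12} learn sparse sets from uniform positive examples in the realizable case: halfspaces in polynomial time and DNF formulas in quasi-polynomial time. Relative-error property testing uses the same two oracles as our algorithm~\cite{CPPS26}. Under the uniform distribution, decision trees are learnable with membership queries~\cite{KM93}, also agnostically~\cite{GKK08}. Those error bounds are relative to the whole cube and are vacuous for sparse targets.

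Deterministic automata are learnable from membership and equivalence queries~\cite{A87}, while distribution-free learning of context-free grammars with membership queries is cryptographically hard~\cite{AK95}. The classical positive results for grammars need structural information about parse trees~\cite{S90} or restrict the language, for example to be substitutable~\cite{CE07,K23}. They also assume that the target is in the class. We are not aware of an earlier subexponential-time agnostic algorithm for unambiguous grammars.

Several of our tools are borrowed. Balanced decompositions of parse trees with few holes go back to Ruzzo~\cite{R80}, and depth reduction was used in~\cite{GJKSM97} to sample from a \emph{known} grammar. Spectral truncation along a fixed tree is the hierarchical SVD~\cite{G10}. Its use for agnostic learning of quantum matrix product states~\cite{B25} is the closest precedent for our algorithm. Our ratio estimators come from~\cite{V11,T19}, and our energy argument follows the strong regularity lemma~\cite{AFKS00}. The final rounding adapts calibrated multiaccuracy~\cite{GHKRW23} to sparse sets.

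\section{Model}

Fix a finite alphabet $\Sigma$ and a length $n\ge2$. The available set is $\Sigma^n$, and the target $Y\subseteq\Sigma^n$ is unknown and nonempty. The precision, recall and reward of $H\subseteq\Sigma^n$ are
\[
p(H)=\frac{|H\cap Y|}{|H|},\qquad r(H)=\frac{|H\cap Y|}{|Y|},\qquad g(H)=\frac{p(H)+r(H)}2,
\]
with $p(\emptyset)=1$. We use the protocol of~\cite{CMMS26}. In round $t$ the learner predicts a set $H_t$, and a fair coin decides what it sees:
\begin{itemize}
\item \textbf{Recall feedback:} a uniformly random word of $Y$.
\item \textbf{Precision feedback:} a uniformly random word of $H_t$, and whether it is in $Y$.
\end{itemize}
The regret against a class $\mathcal H$ is $\mathrm{Reg}_T=T\max_{L\in\mathcal H}g(L)-\sum_{t\le T}g(H_t)$.

Let $s\ge|\Sigma|$. The class $\Hcf$ consists of the length-$n$ slices of languages generated by unambiguous grammars in Chomsky normal form with at most $s$ nonterminals. The class $\Haut$ is defined in the same way from unambiguous automata with at most $s$ states. Unambiguous means that each word has at most one parse tree, or at most one accepting run.

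Running time has to be defined with care. If a prediction may be an arbitrary circuit, then precision feedback returns satisfying assignments, and the environment solves NP-hard problems for the learner. We exclude this by requiring the learner to be able to sample its own predictions.

\begin{definition}[Explicit set]
An \emph{explicit set} is given by a membership test and an exactly uniform sampler, neither of which accesses $Y$. All sets that a learner outputs must be explicit. Its time bound also applies to these tests and, in expectation, to these samplers. Repeating the previous prediction is free.
\end{definition}

Our question is then:
\begin{center}
\textbf{How fast can a learner compete with the best grammar?}
\end{center}

By predicting a singleton until the desired type of feedback arrives, the learner obtains either a \emph{sample} from $Y$ or the answer to a \emph{membership query}, in two rounds on average. We describe our algorithm in terms of these two oracles.

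For $I\subseteq[n]$, let $\cF_I=\mathbb R^{\Sigma^I}$ with the standard inner product. For disjoint $I,I'$ we have $\cF_{I\cup I'}=\cF_I\otimes\cF_{I'}$. Norms are Euclidean (Frobenius for matrices) unless marked $\mathrm{op}$. If $\rho$ is a matrix on $\cF_I$ and $I'\subseteq I$, its partial trace is
\[
\rho|_{I'}(x,x')=\sum_{y\in\Sigma^{I\setminus I'}}\rho\big((x,y),(x',y)\big).
\]
This operation preserves the trace and the semidefinite order.

\section{Decomposing Grammars}\label{sec:dec}

The learner does not know the parse trees, so it works with one structure that has room for all of them.

\begin{definition}[Split tree]
In a \emph{split tree}, each node $v$ has a position set $I_v\subseteq[n]$, and $I_\rt=[n]$. Nodes with $|I_v|\le1$ are \emph{leaves}. Every other node has between $0$ and $m$ \emph{splits}. A split $k$ of $v$ is a pair of children $k',k''$, called \emph{partners}, such that $I_v$ is the disjoint union of $I_{k'}$ and $I_{k''}$. A \emph{decomposition} is a subtree that contains the root and, for each of its nodes that is not a leaf, the two children of exactly one split.
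\end{definition}

We write $h$ for the depth of the split tree and $V\le(2m)^{h+1}$ for its number of nodes.

\begin{definition}[Width]\label{def:width}
A set $L\subseteq\Sigma^n$ has \emph{width} at most $R$ if one can assign a decomposition $D(z)$ to each $z\in L$ so that, for every node $v$, the following matrix has rank at most $R$. A row is a word on $I_v$ together with the part of a decomposition below $v$. A column is a word on $[n]\setminus I_v$ together with the rest of a decomposition containing $v$. The entry is $1$ if the row and column combine to $(z,D(z))$ for some $z\in L$, and $0$ otherwise.
\end{definition}

\begin{lemma}\label{lem:width}
There is a split tree with $m=n^2$ and $h=O(\log n)$ in which every $L\in\Hcf$ has width at most $s^4$. There is one with $m=1$ and $h=O(\log n)$ in which every $L\in\Haut$ has width at most $s^2$. Both trees depend only on $n$.
\end{lemma}

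Nothing else about grammars is used below. All proofs are in the appendix.

\section{Agnostic Setting}\label{sec:agn}

\subsection{Hardness Result for Recall-Only Algorithms}

The noisy-parity construction of~\cite{KMRRSS94} shows why the learner needs precision feedback.

\begin{proposition}\label{prop:lpn}
Suppose an algorithm that uses only samples meets guarantee~\eqref{eq:main} below for $\Haut$, with $s=2n+2$ and $\eps=\delta=1/100$, in time $t(n)\le2^{n/4}$. Then parities on $n-1$ bits can be learned from uniform examples with noise rate $1/100$ in time $\poly(n,t(n))$.
\end{proposition}

The best known running time for the latter problem is $2^{O(n/\log n)}$~\cite{BKW03}.

\subsection{The Algorithm}

The algorithm has three stages.
\begin{itemize}
\item Given a residual function, it finds a small matrix $F$ of features. If the residual correlates with any set of small width, then it correlates with $F$.
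\item It uses such features repeatedly to improve a score $q:\Sigma^n\to[0,1]$ that approximates $\1_Y$.
\item It outputs sets of high-scoring words.
\end{itemize}

\paragraph{Finding features.}
A \emph{sampler for a vector} $f\in\cF_I$ returns each $x$ with probability exactly $f(x)^2$, and returns $\bot$ otherwise. We call $f$ \emph{accessible} if we have a sampler for it and can compute ratios of its entries. For example, $\1_Y/\sqrt{|Y|}$ is accessible even though $|Y|$ is unknown.

Define the \emph{lifted space} of a node recursively as the orthogonal sum
\[
\cE_v=\cF_{I_v}\oplus\bigoplus_{k\text{ split of }v}\big(\cE_{k'}\otimes\cE_{k''}\big),
\]
and let $\pi_v:\cE_v\to\cF_{I_v}$ return the first summand. For a split $k$ of $v$, define $J_k:\cE_{k'}\otimes\cE_{k''}\to\cE_v$ as follows. The vector $J_ku$ has $(\pi_{k'}\otimes\pi_{k''})u$ in the first summand, $u/2$ in the summand of $k$, and zero elsewhere. So $\|J_k\|_{\mathrm{op}}\le2$. Contributions of different splits add up in the first summand, and the other summands prevent them from canceling.

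Algorithm~\ref{alg:feat} grows a subspace $\Phi_v\subseteq\cE_v$ at each node. We write $P_v$ for the orthogonal projection onto $\Phi_v$. The matrix $\rho_v$ describes the targets that $v$ has to account for. These objects are exponentially large and are stored implicitly.

\begin{algorithm}[ht]
\caption{\textsc{Features}}\label{alg:feat}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a split tree, a width $R$, accessible $f_1,f_2\in\cF_{[n]}$, an accuracy $\gamma\in(0,1)$.
\STATE Let $\mu=2\cdot5^h$, $\tau=\gamma/(2^{h+3}V\sqrt R)$ and $K=\lceil\mu/\tau^2\rceil$.
\STATE Let $\Phi_v=\cE_v$ at leaves and $\Phi_v=\{0\}$ elsewhere. Let $\rho_\rt=f_1f_1^\top+f_2f_2^\top$.
\FOR{$K$ sweeps}
\FOR{each non-leaf node $v$, parents before children}
\STATE Let $W_v=\sum_kJ_k(\Phi_{k'}\otimes\Phi_{k''})$.
\STATE Enlarge $\Phi_v$ inside $W_v$ until $(\pi_v\phi)^\top\rho_v(\pi_v\phi)\le\tau^2$ for all unit $\phi\in W_v\cap\Phi_v^\perp$.\label{ln:grow}
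\STATE With $M_v=\pi_vP_v\pi_v^\top$, find $\sigma_v\succeq M_v\rho_vM_v$ such that $\tr\sigma_v\le\tr\rho_v+1$.\label{ln:sigma}
\STATE For each child $u$, let $\rho_u=2(\rho_v+\sigma_v)|_{I_u}$.
\ENDFOR
\ENDFOR
\STATE \textbf{Return} $F=\pi_\rt E$, where the columns of $E$ are a basis of $\Phi_\rt$ and $\frac12\Id\preceq E^\top E\preceq2\,\Id$.
\end{algorithmic}
\end{algorithm}

\paragraph{Building the score.}
Let $\beta$ be the largest power of $1/2$ that is at most $\eps^3/24$, and put
\[
\alpha=\beta^2/16,\qquad \omega=32/\alpha^4,\qquad \gamma=\beta/\sqrt{8\omega}.
\]
For a score $q$, the residual is $e=\1_Y-q$. The level sets are $U_j=\{z:q(z)\ge j\beta\}$ for $1\le j\le1/\beta+1$, and the last of them is empty. Algorithm~\ref{alg:score} takes a guess $N$ for $|Y|$. We run it for every power of two up to $2|\Sigma|^n$.

\begin{algorithm}[ht]
\caption{\textsc{Score}}\label{alg:score}
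\begin{algorithmic}[1]
\STATE \textbf{Input:} a guess $N$. Let $q=0$.
\FOR{at most $2/\alpha^2$ iterations}
\STATE Obtain $F$ from Algorithm~\ref{alg:feat} with $f_1=\1_Y/\sqrt{|Y|}$ and $f_2=q/\sqrt{\omega N}$.
\STATE Estimate $F^\top e$ by a vector $a$, to within $\beta\sqrt N/16$. Estimate each $\ip e{\1_{U_j}}$ by a number $b_j$, to within $\beta N/4$.
\STATE If $\|a\|>3\beta\sqrt N/16$, let $u=Fa/(2\|a\|)$. Call this a \emph{feature step}.
\STATE Otherwise, if some $|b_j|>3\beta N/4$, let $u=\operatorname{sign}(b_j)\,\beta\,\1_{U_j}/(2\sqrt N)$.
\STATE If neither case applies, leave the loop.
\STATE Replace $q$ by $q+\alpha\sqrt N\,u$, clipped to $[0,1]$ and rounded down to a multiple of $\alpha^2/4$.
\ENDFOR
\STATE \textbf{Return} $q$.
\end{algorithmic}
\end{algorithm}

\paragraph{Choosing the sets.}
For a pairwise independent hash function $\chi:\Sigma^n\to\{1,\dots,1/\beta\}$, let
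\[
U_{j,i}=U_j\cup\{z\in U_{j-1}:\chi(z)\le i\}\qquad(2\le j\le1/\beta+1,\ \ 0\le i\le1/\beta).
\]
We list these sets for every $N$ and for $O(\log(1/(\beta\delta)))$ independent hash functions, dropping those that are too small to sample. We also list $\Sigma^n$ and the set formed by $O(\beta^{-4}\log(1/(\beta\delta)))$ samples from $Y$.

\begin{theorem}\label{thm:main}
Let $\eps,\delta\in(0,1/2)$. Given samples from and membership queries to any nonempty $Y\subseteq\Sigma^n$, the algorithm runs in time $n^{O(\log n)}\poly(s,1/\eps,\log(1/\delta))$. With probability at least $1-\delta$, it outputs a list of explicit sets such that for every $L\in\Hcf$, some $H$ in the list satisfies
\begin{equation}\label{eq:main}
p(H)\ge p(L)-\eps\qquad\text{and}\qquad r(H)\ge r(L)-\eps .
\end{equation}
For $\Haut$, the same guarantee holds in time $\poly(n,s,1/\eps,\log(1/\delta))$.
\end{theorem}

\begin{theorem}\label{thm:regret}
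There are an absolute constant $c>0$ and an online learner with the following guarantee. For every target, with probability at least $1-\delta$, both its regret against $\Hcf$ and its total running time are at most
\[
n^{O(\log n)}\poly(s,\log(1/\delta))\,T^{1-c}.
\]
For $\Haut$, the bound is $\poly(n,s,\log(1/\delta))\,T^{1-c}$.
\end{theorem}

\begin{remark}
The precision and recall of every listed set can be estimated. We can therefore select from the list for any reward that is nondecreasing and Lipschitz in $(p,r)$, such as $F_1=2pr/(p+r)$. Theorem~\ref{thm:regret} holds for all such rewards with the same proof, up to their Lipschitz constants.
\end{remark}

The analysis rests on three lemmas. The first says that the features miss no set of small width.

\begin{lemma}\label{lem:corr}
Let $F$ be the output of Algorithm~\ref{alg:feat}. For all $f=a_1f_1+a_2f_2$ and all $L$ of width at most $R$,
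\[
\ip f{\1_L}\le\Big(2\|F^\top f\|+\gamma\sqrt{a_1^2+a_2^2}\Big)\sqrt{|L|}.
\]
\end{lemma}

The second says that the exponentially large objects can be handled quickly.

\begin{lemma}\label{lem:impl}
With probability at least $1-\delta$, Algorithm~\ref{alg:feat} can be carried out using
\[
(2m)^{O(h)}\poly(n,|\Sigma|,R,1/\gamma,\log(1/\delta))
\]
steps and accesses to $f_1,f_2$. Afterwards, without access to $f_1,f_2$, we can evaluate any row of $F$ within this time bound. For every unit vector $c$, we also have a sampler for $Fc/2$ whose expected time is within this bound.
\end{lemma}

The third says that the score accounts for every set of small width and is accurate on its own level sets.

\begin{lemma}\label{lem:score}
Assume that all calls to Algorithm~\ref{alg:feat} succeed. Throughout Algorithm~\ref{alg:score}, for every $N$, there is a procedure that returns each word in the support of $q$ with probability exactly $1/(\omega N)$, and $\bot$ otherwise. If $|Y|\le N$ and the estimates have the stated accuracy, then the final score satisfies
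\begin{equation}\label{eq:score}
\ip e{\1_L}\le\beta\sqrt{N|L|},\qquad |\ip e{\1_{U_j}}|\le\beta N,\qquad |U_j|\le4N/\beta^2
\end{equation}
for all $L$ of width at most $R$ and all $j$.
\end{lemma}

\section{Discussion}

Precision and recall feedback lets a learner compete with every unambiguous grammar without searching through the grammars. The result leaves several questions open.

\paragraph{Polynomial time.} The factor $n^{O(\log n)}$ comes from having polynomially many splits at each of $O(\log n)$ levels. We do not know whether it is necessary.

\paragraph{Ambiguous grammars.} The proof of Lemma~\ref{lem:width} counts parse trees, and this count equals $\1_L$ only for unambiguous grammars. Agnostic learning of ambiguous grammars remains open.

\paragraph{Regret rates.} Our exponent $1-c$ is much worse than the exponent $3/4$ that~\cite{CMMS26} obtain without a time bound. It would be interesting to know whether computation forces a gap.

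\paragraph{Grammars as output.} Our predictions can be tested and sampled, but they are not grammars. We do not know whether a comparably fast learner can output a larger grammar.

\appendix

\section{Proofs for Section~\ref{sec:dec}}

\subsection{Proof of Lemma~\ref{lem:width}}

\begin{proof}
\emph{Automata.} Split every interval at its midpoint. There is only one decomposition. By unambiguity, $\1_L$ counts accepting runs. Group the runs by their states at the two ends of $I_v$. For each pair of states, the count is a function of the word on $I_v$ times a function of the remaining word. So the rank is at most $s^2$.

\emph{Grammars.} Let $h=2\lceil\log_{3/2}n\rceil$. Give each non-leaf node $v$ of depth less than $h$ one split for each interval $S\subseteq[n]$, with position sets $I_v\cap S$ and $I_v\setminus S$.

Call the nonterminal nodes of a parse tree \emph{vertices}. Each vertex has a span, and distinct vertices have distinct spans. The \emph{branching} at a vertex consists of its span and the spans of its two children. A \emph{piece} is the subtree of a vertex, called its \emph{top}, minus the subtrees of some pairwise incomparable proper descendants, called its \emph{holes}. Its position set $I$ is the span of the top minus the spans of the holes.

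Cutting a piece at a vertex of span $S$ produces two pieces. One has that vertex as its top and has positions $I\cap S$. The other has that vertex as a hole and has positions $I\setminus S$. Starting from the parse tree of $z\in L$, cut every piece with $|I|\ge2$ by the following rules.
\begin{itemize}
\item[(a)] Suppose there are at most two holes. Call a vertex heavy if its span contains more than $2|I|/3$ positions of $I$. The top is heavy, and no vertex that spans a single position is heavy. So there is a unique heavy vertex with two non-heavy children. Cut at its child with more positions of $I$, breaking ties to the left. Both new pieces have at most $2|I|/3$ positions and at most three holes.
\item[(b)] Suppose there are three holes. Cut at the unique vertex each of whose two children contains exactly one hole in its subtree. Both new pieces have two holes.
\end{itemize}
Of any two consecutive cuts, at least one uses rule (a). So the process ends within depth $h$ and defines a decomposition $D(z)$.

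Fix a node $v$ that occurs in some $D(z)$; for other nodes the matrix is zero. The path to $v$ lists the spans of the successive cuts. For each piece along the path, it therefore determines the spans of the top and the holes, and the rule to be used. A parse tree reaches $v$ exactly when, for each listed cut, it has a vertex with that span and the rule selects that vertex. The latter is a condition on a single branching, at the parent of the vertex for rule (a) and at the vertex itself for rule (b).

Now consider the parse trees that have vertices with the spans of the top and the holes of $v$. Fix the nonterminals at these vertices, which can be done in at most $s^4$ ways. Since the grammar is context-free, the resulting trees are exactly the pairs consisting of an inner part (the piece) and an outer part (everything else).

Each listed cut is the top of $v$, is a hole of $v$, or lies elsewhere in the outer part, and the spans determine which case holds. Hence each condition for reaching $v$ concerns the inner part alone or the outer part alone. Call a part valid if it meets its conditions. The row index in Definition~\ref{def:width} is determined by the inner part. The column index is determined by the outer part, which contains all the pieces that branch off the path.

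By unambiguity, each entry of the matrix equals the number of parse trees that produce it. For fixed nonterminals, this is the number of valid inner parts with the given row index times the number of valid outer parts with the given column index. So the matrix is a sum of at most $s^4$ matrices of rank one.
\end{proof}

\section{Proofs for Section~\ref{sec:agn}}

All estimates are medians of means. An unbiased estimator with second moment $M$ gives accuracy $\xi$, except with probability $\delta'$, after $O((1+M/\xi^2)\log(1/\delta'))$ draws. We take $\delta'$ small enough for a union bound over all estimates. While the estimates are accurate, our samplers have bounded expected time. To get a worst-case bound, we abort a run that takes four times the bound on its expected time, and restart at most $O(\log(1/\delta))$ times.

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Use the split tree of Lemma~\ref{lem:width}, and fix $L$ in the class. If $p(L)\le\eps$, then $\Sigma^n$ satisfies~\eqref{eq:main}. If $r(L)\le\eps$, then the listed set of samples does. If $|Y|<16/\beta^4$, then with high probability that set equals $Y$.

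Assume that none of these cases holds. Then $\eps|Y|<|L|<|Y|/\eps$. Consider the guess with $|Y|\le N<2|Y|$, for which~\eqref{eq:score} holds.

Let $j$ be the least index with $|U_j|\le|L|$. If $j=1$, let $\psi=\1_{U_1}$. Otherwise let $\psi=(1-\lambda)\1_{U_j}+\lambda\1_{U_{j-1}}$, with $\lambda\in[0,1)$ chosen so that $\sum_z\psi(z)=|L|$. Put $\theta=(j-1)\beta$. Then, pointwise,
\[
(q-\theta)(\1_L-\psi)\le\beta\,\1_L.
\]
Indeed, $\psi=1$ where $q\ge\theta+\beta$, and $\psi=0$ where $q<\theta$, and elsewhere $0\le q-\theta<\beta$. In both cases $\theta\sum_z(\1_L-\psi)(z)=0$, so summing gives $\ip q{\1_L}\le\ip q\psi+\beta|L|$. By~\eqref{eq:score},
\[
|L\cap Y|=\ip q{\1_L}+\ip e{\1_L}\le\ip{\1_Y}\psi+\beta N+\beta|L|+\beta\sqrt{N|L|}\le\ip{\1_Y}\psi+3\beta N/\eps .
\]

If $j>1$, take $H=U_{j,i}$ with $i=\lfloor\lambda/\beta\rfloor$. If $j=1$, take $H=U_1=U_{2,1/\beta}$. Over the choice of the hash function,
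\[
\mathbb E|H|\le|L|\qquad\text{and}\qquad\mathbb E|H\cap Y|\ge\ip{\1_Y}\psi-\beta N.
\]
Both variances are at most $|U_1|\le4N/\beta^2$. Since $N\ge16/\beta^4$, Chebyshev's inequality puts both counts within $\beta N$ of their means with probability at least $1/2$. So with high probability, for every pair $(j,i)$, one of our hash functions achieves this. That event does not depend on $L$. On it,
\[
|H|\le|L|+\beta N\qquad\text{and}\qquad|H\cap Y|\ge|L\cap Y|-5\beta N/\eps .
\]
Using $N<2|Y|<2|L|/\eps$, we obtain $r(H)\ge r(L)-10\beta/\eps$ and $p(H)\ge p(L)-12\beta/\eps^2$. Both losses are at most $\eps/2$.

It remains to make the sets explicit. Membership in $U_{j,i}$ is decided by evaluating $q$ and $\chi$. To sample uniformly, repeat the procedure of Lemma~\ref{lem:score} until it returns a word of the set. The set $H$ above has $|H|\ge\eps|Y|/2\ge\eps N/4$, so each trial succeeds with probability at least $\eps/(4\omega)$. We estimate this probability for every set to within $\eps/(16\omega)$ and drop the sets whose estimate is below $\eps/(8\omega)$. Then $H$ is kept, and every kept set needs at most $16\omega/\eps$ trials in expectation.

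Algorithm~\ref{alg:feat} is called $\poly(n,s,1/\eps)$ times, with $1/\gamma=\poly(1/\eps)$. By Lemma~\ref{lem:impl}, its output does not refer to its inputs. So the cost of evaluating and sampling $q$ grows only additively over the iterations. Lemmas~\ref{lem:width} and~\ref{lem:impl} now give both time bounds.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:regret}}

\begin{proof}
Run the algorithm of Theorem~\ref{thm:main}, estimate the reward of each listed set to within $\eps$, and predict the set with the best estimate from then on. Its reward is at least $\max_Lg(L)-3\eps$.

This takes at most $Q=\Lambda\eps^{-a}$ steps. Here $a$ is an absolute constant, and $\Lambda$ is $n^{O(\log n)}\poly(s,\log(1/\delta))$ for grammars and $\poly(n,s,\log(1/\delta))$ for automata. By a Chernoff bound, singleton predictions serve all oracle calls within $O(Q+\log(1/\delta))$ rounds. The regret is therefore $O(Q)+3\eps T$. Take $c=1/(a+1)$ and $\eps=T^{-c}/3$.
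\end{proof}

\subsection{Proof of Lemma~\ref{lem:corr}}

\begin{proof}
We have $\tr\rho_\rt\le2$, and $\tr\rho_u\le4\tr\rho_v+2$ for a child $u$ of $v$. So all traces are at most $\mu$. The spaces only grow, so $\Phi_v\subseteq W_v$ whenever $v$ is visited.

\emph{Lifting $L$.} For $z\in L$ and $v\in D(z)$, define $\ell_v(z)\in\cE_v$ as follows. At a leaf it is the standard basis vector of $z_{I_v}$. If $D(z)$ uses the split $k$ at $v$, it is $J_k(\ell_{k'}(z)\otimes\ell_{k''}(z))$. Three facts follow by induction:
\begin{itemize}
\item $\pi_v\ell_v(z)$ is the standard basis vector of $z_{I_v}$;
\item $\|\ell_v(z)\|^2\le1+\frac14\cdot2\cdot2=2$;
\item $\ell_v(z)\perp\ell_v(z')$ whenever $z$ and $z'$ differ on $I_v$.
\end{itemize}
Let $\cO_v=\bigotimes_u\cE_u$ and $o_v(z)=\bigotimes_u\ell_u(z)$, where $u$ ranges over the partners of the non-root nodes on the path to $v$, including $v$. Define
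\[
G_v=\sum_{z\in L:\ v\in D(z)}\ell_v(z)\otimes o_v(z)\ \in\ \cE_v\otimes\cO_v .
\]
We view such tensors as matrices whose columns are indexed by the coordinates of $\cO_v$. An operator acts on its own tensor factor.

The sets $I_u$ together with $I_v$ partition $[n]$, so the terms of $G_v$ are orthogonal. Hence
\[
\|G_v\|\le b:=\sqrt{2^{h+1}|L|},\qquad\|G_\rt\|\le\sqrt{2|L|},\qquad\pi_\rt G_\rt=\1_L .
\]
For a split $k$ of $v$, the tensors $G_{k'}$ and $G_{k''}$ are the same element $G_k$ of $\cE_{k'}\otimes\cE_{k''}\otimes\cO_v$, up to the order of the factors. Also $G_v=\sum_kJ_kG_k$ for every non-leaf $v$.

Consider the matrix of Definition~\ref{def:width} at $v$. Its row index determines the split $k$ and the vector $\ell_{k'}(z)\otimes\ell_{k''}(z)$, and its column index determines $o_v(z)$. So $G_k$, with columns indexed by $\cO_v$, arises from this matrix by multiplication on both sides. It therefore has rank at most $R$.

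\emph{One sweep.} Fix a sweep, and let $P_v^-$ and $P_v$ be the projections before and after it. Define
\[
\Delta_v=\|(P_v-P_v^-)G_v\|,\qquad
\mathrm{err}_v=\max\big\{\ip{\pi_v^\top w}{(\Id-P_v)G_v}:\ w\in\cF_{I_v}\otimes\cO_v,\ ww^\top\preceq\rho_v\big\}.
\]
At leaves, $\mathrm{err}_v=0$. We claim that at every other node
\begin{equation}\label{eq:rec}
\mathrm{err}_v\le\sum_{k\text{ split of }v}\Big(2\tau\sqrt R\,b+2\sqrt\mu\,(\Delta_{k'}+\Delta_{k''})+\mathrm{err}_{k'}+\mathrm{err}_{k''}\Big).
\end{equation}
Fix a feasible $w$ and put $y=(\Id-P_v)\pi_v^\top w$, so that $\|y\|\le\sqrt\mu$. We must bound $\sum_k\ip y{J_kG_k}$. Fix $k$, let $Q=P_{k'}\otimes P_{k''}$ and $Q^-=P^-_{k'}\otimes P^-_{k''}$, and write
\[
G_k=Q^-G_k+(Q-Q^-)G_k+(\Id-Q)G_k .
\]

For the first part, recall that $v$ is visited before its children. So the columns of $J_kQ^-G_k$ lie in $W_v$. This matrix has rank at most $R$ and norm at most $2b$, so its nuclear norm is at most $2\sqrt R\,b$. The projection of $y$ onto $W_v$ equals the projection of $\pi_v^\top w$ onto $W_v\cap\Phi_v^\perp$. By line~\ref{ln:grow} and $ww^\top\preceq\rho_v$, it has operator norm at most $\tau$. So the first part contributes at most $2\tau\sqrt R\,b$.

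For the second part, $Q-Q^-=(P_{k'}-P_{k'}^-)\otimes P_{k''}+P_{k'}^-\otimes(P_{k''}-P_{k''}^-)$. So it contributes at most $2\sqrt\mu\,(\Delta_{k'}+\Delta_{k''})$.

For the third part, let $\tilde w=\pi_vy=(\Id-M_v)w$, and let $y_k$ be the component of $y$ in the summand of $k$. Then
\[
J_k^\top y=(\pi_{k'}^\top\otimes\pi_{k''}^\top)\tilde w+y_k/2 .
\]
The tensor $\pi_v^\top w$ has no component in that summand, and $\Phi_v\subseteq W_v$. So the columns of $y_k$ lie in $\Phi_{k'}\otimes\Phi_{k''}$, and $(\Id-Q)y_k=0$. Since $\Id-Q=(\Id-P_{k'})\otimes\Id+P_{k'}\otimes(\Id-P_{k''})$, the third part contributes
\[
\ip{\pi_{k'}^\top w'}{(\Id-P_{k'})G_{k'}}+\ip{\pi_{k''}^\top w''}{(\Id-P_{k''})G_{k''}},
\qquad w'=\pi_{k''}^\top\tilde w,\quad w''=P_{k'}\pi_{k'}^\top\tilde w .
\]
Here $w'\in\cF_{I_{k'}}\otimes\cO_{k'}$ and $w''\in\cF_{I_{k''}}\otimes\cO_{k''}$. Now
\[
\tilde w\tilde w^\top\preceq(\Id-M_v)\rho_v(\Id-M_v)\preceq2\rho_v+2M_v\rho_vM_v\preceq2(\rho_v+\sigma_v).
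\]
Each of $w'$ and $w''$ is obtained from $\tilde w$ by moving the partner's factor to the column side and applying a contraction to it. Taking partial traces gives $w'w'^\top\preceq\rho_{k'}$ and $w''w''^\top\preceq\rho_{k''}$. So the third part contributes at most $\mathrm{err}_{k'}+\mathrm{err}_{k''}$, which proves~\eqref{eq:rec}.

\emph{Choosing a sweep.} Unrolling~\eqref{eq:rec} gives
\[
\mathrm{err}_\rt\le2V\tau\sqrt R\,b+2\sqrt\mu\sum_v\Delta_v .
\]
For each $v$, the increments $P_v-P_v^-$ of different sweeps are projections onto orthogonal subspaces. So the values $\Delta_v^2$ sum to at most $b^2$ over all sweeps, and the average of $\Delta_v$ is at most $b/\sqrt K$. Hence some sweep has $\sum_v\Delta_v\le Vb/\sqrt K$. Since $\sqrt{\mu/K}\le\tau$, that sweep has
\[
\mathrm{err}_\rt\le4V\tau\sqrt R\,b\le\gamma\sqrt{|L|}.
\]

By scaling, assume $a_1^2+a_2^2=1$. Then $ff^\top\preceq\rho_\rt$, so in that sweep
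\[
\ip f{\1_L}=\ip{\pi_\rt^\top f}{G_\rt}\le\|P_\rt\pi_\rt^\top f\|\sqrt{2|L|}+\gamma\sqrt{|L|}.
\]
Later sweeps can only increase $\|P_\rt\pi_\rt^\top f\|$. At the end, its square is $f^\top F(E^\top E)^{-1}F^\top f\le2\|F^\top f\|^2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:impl}}

We use Huber's linear Bernoulli factory~\cite{H16} in the following form. Given $C>1$ and a coin of unknown bias $\theta\le1/(2C)$, one can simulate a coin of bias exactly $C\theta$ with $O(C)$ flips in expectation.

\begin{proof}
Let $d=\lceil4K\mu/\tau^2\rceil+|\Sigma|$. In this proof, ``polynomial'' means polynomial in $n$, $m$ and $d$. Note that $d$ is at least $V$, $5^h$ and $1/\tau$.

\emph{Representation.} We represent $\Phi_v$ by a basis matrix $E_v$ with at most $d$ columns. We maintain that every entry of $E_v^\top E_v-\Id$ has absolute value at most $1/(2d)$. This implies $\frac12\Id\preceq E_v^\top E_v\preceq2\,\Id$. At leaves $E_v=\Id$. At other nodes
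\[
E_v=A_vB_v,\qquad\text{where}\qquad A_v=\big[\,J_k(E_{k'}\otimes E_{k''})\,\big]_k
\]
is a block row whose columns span $W_v$. Only the small rational matrices $B_v$ are stored. Columns of $E_v$ are appended but never changed; when a child gains columns, $B_v$ is padded with zero rows.

Put $F_v=\pi_vE_v$ and $C_v=\pi_vA_v=[\,F_{k'}\otimes F_{k''}\,]_k$. Any row $F_v(x)$ can be evaluated bottom-up in polynomial time. The Gram matrix of $A_v$ is
\begin{equation}\label{eq:gram}
\Gamma_v=A_v^\top A_v=C_v^\top C_v+\tfrac14\bigoplus_k\big(E_{k'}^\top E_{k'}\otimes E_{k''}^\top E_{k''}\big).
\end{equation}
Hence $\frac1{16}\Id\preceq\Gamma_v\preceq(4m+1)\Id$, and therefore $\|B_v\|_{\mathrm{op}}^2\le32$.

\emph{Sampling.} We construct a sampler for $F_vc/2$, for every unit $c$, by induction from the leaves, where it is immediate.

First fix a split $k$ and a nonzero coefficient matrix $b$, and let $u(x,y)=F_{k'}(x)\,b\,F_{k''}(y)^\top$. Choose a column of $b$ with probability proportional to its squared norm, and call the sampler of $k'$ on the normalized column. This returns $x$ with total probability $\|F_{k'}(x)b\|^2/(4\|b\|^2)$. Then call the sampler of $k''$ on the normalization of $F_{k'}(x)b$. The pair $(x,y)$ is returned with probability $u(x,y)^2/(16\|b\|^2)$. If either call returns $\bot$, so do we.

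Now write $B_vc=(b_k)_k$, and let $u_k$ be the function associated with $b_k$. Then $F_vc=\sum_ku_k$ and $\sum_k\|b_k\|^2\le32$. A \emph{trial} chooses $k$ with probability $\|b_k\|^2/32$ and draws a word $z$ as above. It then accepts $z$ with probability
\[
\frac{\big(\sum_ku_k(z)\big)^2}{m\sum_ku_k(z)^2}\le1 .
\]
So a trial outputs $z$ with probability $(F_vc)(z)^2/(512m)$, and its success probability $\theta$ satisfies $128m\theta\le1/2$.

Using trials as coins, simulate a coin of bias $128m\theta$. On tails return $\bot$. On heads run fresh trials until one succeeds, and return its word. Each $z$ is returned with probability exactly $(F_vc)(z)^2/4$. The expected number of trials is $O(m)+128m\theta\cdot\theta^{-1}=O(m)$, and each trial makes at most two recursive calls. By Wald's identity, the expected time is $(2m)^{O(h)}$ times a polynomial.

\emph{Estimation.} Let $\phi,\phi'$ be columns of $C_v$. They have norm at most $2$, and we have a sampler for $\phi'/4$. In what follows, an estimator is $0$ if a sampler returns $\bot$.

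For $x'$ drawn from the sampler for $\phi'/4$, the estimator $16\phi(x')/\phi'(x')$ has mean $\ip\phi{\phi'}$ and second moment at most $16\|\phi\|^2$. So we can estimate $C_v^\top C_v$. Equation~\eqref{eq:gram} and the identity $E_v^\top E_v=B_v^\top\Gamma_vB_v$ then give all the matrices $\Gamma_v$ from the bottom up. The error in operator norm grows by a constant factor per level.

Next let $f\in\cF_I$ be accessible, where $I\supseteq I_v$. Draw $(x,y)$ from its sampler, with $x\in\Sigma^{I_v}$, and draw $x'$ independently as before. The estimator
\[
16\,\frac{\phi(x)}{\phi'(x')}\cdot\frac{f(x',y)}{f(x,y)}
\]
has mean $\sum_{x,x',y}\phi(x)f(x,y)f(x',y)\phi'(x')=\phi^\top(ff^\top)|_{I_v}\,\phi'$. Its second moment is at most $16\|\phi\|^2\|f\|^2\le64$.

Below we take $\sigma_u=F_uZ_uF_u^\top$ for a known matrix $Z_u\succeq0$ of trace $O(\mu)$. Write each $Z_u$ as a sum of rank-one terms and unroll the definition of $\rho_v$ along the ancestors of $v$. This expresses $\rho_v$ as a combination of polynomially many matrices $(ff^\top)|_{I_v}$, with accessible $f$ and polynomially bounded coefficients. So we can also estimate $\Psi_v=C_v^\top\rho_vC_v$. Both $\Gamma_v$ and $\Psi_v$ are thus available to any inverse-polynomial accuracy within the claimed time.

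\emph{Line~\ref{ln:grow}.} Work in the orthonormal basis $A_v\Gamma_v^{-1/2}$ of $W_v$. In these coordinates $\Phi_v$ is spanned by the columns of $\Gamma_v^{1/2}B_v$. Let $\Pi$ be the projection onto its orthogonal complement. The stopping condition says that the largest eigenvalue of
\[
X=\Pi\,\Gamma_v^{-1/2}\Psi_v\Gamma_v^{-1/2}\,\Pi
\]
is at most $\tau^2$. The only matrices that we invert or take roots of are $\Gamma_v$ and $E_v^\top E_v$, whose eigenvalues are at least $1/16$. So $\Pi$ and $X$ can be computed to any inverse-polynomial accuracy.

Find a unit vector $a$ such that $a^\top Xa$ is within $\tau^2/8$ of the largest eigenvalue, and compute $a^\top Xa$ to within $\tau^2/8$. If the result is at most $3\tau^2/4$, the stopping condition holds. Otherwise $a^\top Xa\ge5\tau^2/8$, and so $\|\Pi a\|^2\ge\tau^2/(2\mu)$. In that case the vector $\phi$ with coordinates $\Pi a/\|\Pi a\|$ is a unit vector orthogonal to $\Phi_v$, and $(\pi_v\phi)^\top\rho_v(\pi_v\phi)\ge5\tau^2/8$.

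Append to $B_v$ a rational approximation of its coefficient vector $\Gamma_v^{-1/2}\Pi a/\|\Pi a\|$, and repeat. Inverse-polynomial accuracy suffices to maintain the bound on $E_v^\top E_v-\Id$ and to keep the value of the new column at least $\tau^2/2$. Since $\tr(F_v^\top\rho_vF_v)\le2\mu$, a visit appends at most $4\mu/\tau^2$ columns. So $d$ columns suffice for all $K$ sweeps.

\emph{Line~\ref{ln:sigma}.} We have $M_v\rho_vM_v=F_vZ^*F_v^\top$, where
\[
Z^*=(E_v^\top E_v)^{-1}B_v^\top\Psi_vB_v\,(E_v^\top E_v)^{-1}
\]
has trace at most $8\mu$. Estimate $Z^*$ by a symmetric matrix to within $1/(4d)$ in operator norm, and add $\Id/(4d)$. The result $Z_v$ satisfies $Z^*\preceq Z_v\preceq Z^*+\Id/(2d)$. Then $\sigma_v=F_vZ_vF_v^\top\succeq M_v\rho_vM_v$. Since $\|M_v\|_{\mathrm{op}}\le1$ and $\|F_v\|^2\le2d$, we also have $\tr\sigma_v\le\tr\rho_v+1$.

The subspaces and matrices defined by the stored numbers satisfy the conditions of Algorithm~\ref{alg:feat} exactly. So Lemma~\ref{lem:corr} applies to them with no further error terms.
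\end{proof}

\subsection{Proof of Lemma~\ref{lem:score}}

\begin{proof}
A word $z$ can enter the support of $q$ only in a feature step, since the level sets lie inside the support. Because of the rounding, entering requires $\alpha\sqrt N\,u(z)\ge\alpha^2/4$, and hence $u(z)^2\ge\alpha^2/(16N)$.

Choose each earlier feature step with probability $\alpha^2/2$, and run the sampler for its vector $u$. Every word of the support appears with probability at least $\alpha^4/(32N)=1/(\omega N)$, and we can compute this probability exactly. Rejection lowers it to exactly $1/(\omega N)$ on the support and to zero elsewhere. Accepting the result with probability $q(z)^2$ gives a sampler for $f_2$, so $f_2$ is accessible.

Now let $|Y|\le N$. Initially $\|e\|^2\le N$. We show that every update decreases $\|e\|^2$ by at least $\alpha^2N/2$.

While $\|e\|^2\le N$, we have $\|q\|\le2\sqrt N$, and hence $|U_j|\le4N/\beta^2$. The required estimates also take few samples. For a column $\phi$ of $F$, draw $z$ from the sampler for $\phi/2$. Then $4e(z)/\phi(z)$ has mean $\ip e\phi$ and second moment at most $4N$. For $z$ drawn by the procedure above, $\omega N\,e(z)\1_{U_j}(z)$ has mean $\ip e{\1_{U_j}}$ and is bounded by $\omega N$. Each value $e(z)$ costs one membership query.

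In both kinds of step, $\|u\|\le1$. In a feature step,
\[
\ip eu\ge\tfrac12\big(\|a\|-\beta\sqrt N/16\big)\ge\beta\sqrt N/16 .
\]
In the other kind, $\ip eu\ge\beta^2\sqrt N/4$. So $\ip eu\ge\alpha\sqrt N$ in both cases, and
\[
\|e-\alpha\sqrt N\,u\|^2\le\|e\|^2-\alpha^2N .
\]
Clipping does not increase the squared error. Rounding down does not increase it outside $Y$, and increases it by at most $\alpha^2/2$ at each word of $Y$. This gives the claimed decrease.

If all $2/\alpha^2$ updates take place, then $e=0$ and~\eqref{eq:score} holds. Otherwise the loop is left with $\|F^\top e\|\le\beta\sqrt N/4$ and with $|\ip e{\1_{U_j}}|\le\beta N$ for all $j$. Apply Lemma~\ref{lem:corr} to $e=\sqrt{|Y|}\,f_1-\sqrt{\omega N}\,f_2$:
\[
\ip e{\1_L}\le\big(\beta\sqrt N/2+\gamma\sqrt{2\omega N}\big)\sqrt{|L|}=\beta\sqrt{N|L|}.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lpn}}

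\begin{proof}
Let $a\in\{0,1\}^{n-1}$ be the secret, and let the bits $\eta(x)$ be independent with mean $1/100$. Put
\[
Y=\{(x,\ a\cdot x\oplus\eta(x))\},\qquad L=\{(x,\ a\cdot x)\}\in\Haut ,
\]
where $x$ ranges over $\{0,1\}^{n-1}$. Unless some $x$ repeats, which has probability $o(1)$, samples from $Y$ are distributed as noisy parity examples.

With probability $1-o(1)$ we have $p(L)=r(L)\ge0.98$. When the algorithm succeeds, some listed $H$ then has $p(H),r(H)\ge0.97$. Therefore
\[
|H\triangle L|\le|H\triangle Y|+|Y\triangle L|\le0.11\cdot2^{n-1}.
\]
So the function $x\mapsto\1_H(x,1)$ agrees with $a\cdot x$ on at least $89\%$ of inputs. The sum modulo $2$ of its values at a random $x$ and at $x$ with bit $i$ flipped equals $a_i$ with probability at least $0.78$. Majority votes recover $a$. We do this for every listed set and test the candidates on fresh examples.
\end{proof}

\end{document}
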